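\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\title{Sharp Rates for One-Pass Stochastic Gradient Descent\\ in Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
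\begin{document}
\maketitle

\begin{abstract}
We determine the best worst-case excess risk that one pass of stochastic
gradient descent (SGD) can reach in logistic regression without strong
convexity. Under a source condition of order $r\in(0,1]$ and eigenvalue
decay $k^{-\alpha}$, this risk is of order
$n^{-2r\alpha/(2r\alpha+1)}+n^{-2r/(1+r)}$. The first term is the
statistical limit familiar from least squares. The second is caused by the
third derivative of the loss and dominates exactly when $r<1-1/\alpha$.
A constant step size with tail averaging attains the rate. The lower bound
allows adaptively chosen batch sizes, bounded step sizes and weight decay,
any fixed momentum, and any convex combination of the iterates. Up to a
factor $\log^2n$, the second term is already necessary on one
well-specified distribution with a geometrically decaying spectrum.
In dimension $d\ge3$, with bounded features and a bounded optimal
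parameter, the rate is $n^{-2/3}+\min\{d/n,n^{-1/2}\}$. Thus no such tuning
recovers the rate $d/n$ that averaged SGD achieves for least squares.
\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair, where $X$ lies in the unit ball of a
separable Hilbert space $\cH$ and $Y\in\{0,1\}$. Logistic regression
minimizes
\[
 \mathcal L(\theta)=\E\bigl[\ell(\ip\theta X)-Y\ip\theta X\bigr],
 \qquad \ell(u)=\log(1+e^u).
\]
Taking $X$ to be the feature vector of a bounded kernel gives kernel
logistic regression. Write $s=\ell'$ for the sigmoid. One pass of SGD over
$n$ independent copies of $(X,Y)$ computes
\begin{equation}\label{eq:sgd}
 \theta_t=\theta_{t-1}-\gamma_t\bigl\{s(\ip{\theta_{t-1}}{X_t})-Y_t\bigr\}X_t,
 \qquad\theta_0=0.
\end{equation}
We ask how small the excess risk
$\cE(\theta)=\mathcal L(\theta)-\inf\mathcal L$ can be made by tuning the
step sizes and averaging the iterates, when the eigenvalues of
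$\Sigma=\E[X\otimes X]$ may be arbitrarily small.

For the square loss, large step sizes give optimal rates.
\citet{BachMoulines2013} obtain $O(d/n)$ in dimension $d$, with no
dependence on the smallest eigenvalue. If the eigenvalues decay as
$k^{-\alpha}$ and the target satisfies a source condition of order
$r\le1$, \citet{DieuleveutBach2016} obtain
\begin{equation}\label{eq:ls-rate}
 O\bigl(n^{-2r\alpha/(2r\alpha+1)}+n^{-2r}\bigr).
\end{equation}
The first term is the statistical limit \citep{CaponnettoDeVito2007}, and
it is the leading one when $r\ge(1-1/\alpha)/2$.
\citet{DieuleveutBach2016} leave the extension to logistic regression
open, and suggest an online Newton method for it. The statistical part of
that extension is known: for $1/2<r\le1$, regularized empirical risk
minimization with the logistic loss attains
$n^{-2r\alpha/(2r\alpha+1)}$ \citep{MarteauFerey2019}. For the recursion
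\eqref{eq:sgd} itself, the standard eigenvalue-free guarantees are
$n^{-1/2}$ when a minimizer exists \citep{Nemirovski2009,Bach2014} and
$n^{-2r/(2r+1)}$ when $r\le1/2$ \citep{Lin2016}. They do not improve with
$\alpha$, or even in fixed dimension. To our knowledge, it has been open
whether suitably tuned SGD attains \eqref{eq:ls-rate} for the logistic
loss, and what its rate is if it does not.

We answer both questions.
\begin{enumerate}
\item For every $r\in(0,1)$ we construct a well-specified logistic model in
$\R^3$ on which, with high probability, every point in the convex hull of
the SGD trajectory has excess risk at least of order $n^{-2r/(1+r)}$
(Theorem~\ref{thm:lower}). The step sizes, batch sizes and weight decay may
depend on the past data and on the distribution, and momentum is allowed.
One infinite-dimensional model works for all $n$, at the cost of a factor
$\log^2n$.

\item We prove a capacity-dependent upper bound for \eqref{eq:sgd} with a
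constant step size $\gamma$ and tail averaging (Theorem~\ref{thm:upper}).
It consists of the two least-squares terms and one additional term
$\gamma^2$. It needs no projection, no kurtosis condition on $X$, and no
correct specification of the model.

\item The bounds match (Theorems~\ref{thm:rate} and~\ref{thm:finite}). The
best worst-case rate of one-pass SGD is
\[
 n^{-2r\alpha/(2r\alpha+1)}+n^{-2r/(1+r)}.
\]
Hence SGD reaches the statistical limit if and only if $r\ge1-1/\alpha$,
twice the regularity that suffices in \eqref{eq:ls-rate}. In fixed
dimension $d\ge3$, with a bounded optimal parameter, its rate is
$n^{-2/3}$.
\end{enumerate}
The lower bound concerns scalar step sizes bounded by an arbitrary
constant, and momentum bounded away from one. It does not cover
preconditioning, projections, or averages with negative weights. We track
the dependence on $n$ and $d$ only; the constants in the upper bound grow at
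least exponentially with the bound on the target function.

\subsection{Related work}

\paragraph{SGD for least squares.}
Besides the works above, \citet{PillaudVivien2018} show that multiple
passes can improve the term $n^{-2r}$ in \eqref{eq:ls-rate}, and
\citet{LiEtAl2026} obtain the one-pass rates for the last iterate with
decaying schedules. These analyses use the linearity of the gradient of the
square loss.

\paragraph{Fast rates for other losses.}
\citet{Bach2014} proves that averaged SGD for logistic regression has risk
$O(1/(\mu n))$, where $\mu$ is the smallest eigenvalue of the Hessian at the
optimum. Other fast rates are obtained by changing the algorithm.
\citet{BachMoulines2013} run SGD on a quadratic approximation of the loss,
\citet{Frostig2015} use variance reduction, and \citet{ChenDingFang2026}
use data-dependent proximal steps. \citet{BaiChristmannShi2025} obtain
nearly minimax rates for kernels on the sphere by truncating each gradient
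in the basis of spherical harmonics. Our results identify the regime in
which some change to the recursion is necessary.

\paragraph{Bias induced by gradient noise.}
For a non-quadratic objective, the stationary mean of constant-step SGD is
displaced by a term of order $\gamma$
\citep{BachMoulines2013,DieuleveutDurmusBach2020}. This effect gives lower
bounds for local SGD \citep{Woodworth2020,Glasgow2022}.
\citet{Belomestny2026} split the iterates on a scalar strongly convex
problem into a linear noise process and corrections, and use the sign of the
quadratic correction to bound the error of the Gaussian approximation from
below. We use a splitting of this type, which goes back to
\citet{PolyakJuditsky1992}, for the upper bound, and the sign of the same
correction for the lower bound. That noise in steep directions produces a
drift along flat directions is known from work on implicit regularization
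\citep{Blanc2020,LiWangArora2022}. The stationary bias alone does not rule
out decaying or adaptive schedules. Our example makes the drift oppose
learning throughout the parameter space, and a perturbed Lyapunov function
in the sense of \citet{KushnerYin2003} then treats all schedules at once.

\paragraph{Notation.}
Let $P_X$ be the law of $X$ and $\|\cdot\|_2$ the norm of $L^2(P_X)$.
Define $S:\cH\to L^2(P_X)$ by $(S\theta)(x)=\ip\theta x$. Then $\|S\|\le1$,
$S^*f=\E[f(X)X]$ and $\Sigma=S^*S$. The kernel integral operator is
$K=SS^*$. The eigenvalues of $\Sigma$ are $\sigma_1\ge\sigma_2\ge\cdots$,
and
\[
 \cN(\lambda)=\sum_k\min\{1,\sigma_k^2/\lambda^2\}.
\]
We put $h(e)=\min\{e^2,|e|\}$ and $D(y,e)=\ell(y+e)-\ell(y)-s(y)e$. We use
$0<s'\le1/4$ and $|s''|\le1$ without comment. Positive constants $c,C$ may
change from line to line, and $a_n\asymp b_n$ means
$cb_n\le a_n\le Cb_n$ for all large $n$.

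\section{Main result}

The first assumption says that the best predictor in the closure of the
linear model is bounded.

\begin{assumption}\label{ass:model}
Almost surely $\|X\|\le1$. There is a function $f^\star$ in the
$L^2(P_X)$-closure of the range of $S$ such that $|f^\star|\le R$ and
$\E[\{s(f^\star(X))-Y\}X]=0$.
\end{assumption}

The model is \emph{well specified} if $\PP(Y=1\mid X)=s(f^\star(X))$.
Under \ref{ass:model}, the variable $s(f^\star(X))-Y$ is orthogonal to every
function in that closure. Consequently,
\begin{equation}\label{eq:excess}
 \cE(\theta)=\int D(f^\star,S\theta-f^\star)\,dP_X,\qquad
 \nabla\cE(\theta)=S^*\{s(S\theta)-s(f^\star)\}.
\end{equation}
Next come the usual source and capacity conditions.

\begin{assumption}\label{ass:source}
For some $r\in(0,1]$, $f^\star=K^rg$ with $\|g\|_2\le R$.
\end{assumption}

\begin{assumption}\label{ass:capacity}
For some $\alpha\ge1$ and $Q>0$, $\sigma_k\le Qk^{-\alpha}$ for all $k$.
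\end{assumption}

Let $S=V\Sigma^{1/2}$ be the polar decomposition, so that
$K^r=V\Sigma^rV^*$. For $r\ge1/2$, \ref{ass:source} therefore says that
$f^\star=S\theta^\star$ with $\theta^\star=\Sigma^{r-1/2}g'$ and
$\|g'\|\le R$. For $r<1/2$, the risk need not have a minimizer in $\cH$.

The last assumption describes the methods to which the lower bound applies.
Fix any $\Gamma\ge1$ and $\bar\beta\in[0,1)$.

\begin{assumption}\label{ass:method}
The method has constants $0\le\nu\le\beta\le\bar\beta$ and starts from
$\theta_0=M_0=0$. Let $\cF_t$ be generated by its internal randomness and
its first $t$ batches. At iteration $t$ it selects $\cF_{t-1}$-measurable
parameters
\[
 m_t\in\{1,2,\ldots\},\qquad \gamma_t,\omega_t\in[0,\Gamma],\qquad
 \gamma_t\omega_t\le1.
\]
It draws $m_t$ fresh observations, computes their average gradient $g_t$ at
$q_t=\theta_{t-1}+\nu M_{t-1}$, and sets
\begin{equation}\label{eq:method}
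 M_t=\beta M_{t-1}-\gamma_tg_t,\qquad
 \theta_t=(1-\gamma_t\omega_t)\theta_{t-1}+M_t.
\end{equation}
It stops at a stopping time $T$ with $\sum_{t\le T}m_t\le n$ and returns an
$\cF_T$-measurable point $\widehat\theta$ in the convex hull of
$\theta_0,\ldots,\theta_T$.
\end{assumption}

Denote this class of methods by $\cA_n$. The recursion \eqref{eq:sgd} is the
case $m_t=1$ and $\beta=\omega_t=0$. The choices $\nu=0$ and $\nu=\beta$ give
heavy-ball and Nesterov momentum. The parameter $\omega_t$ is weight decay,
which for $\beta=0$ is Tikhonov regularization.

\subsection{The example}\label{sec:example}

Fix $r\in(0,1)$, a finite or infinite sequence of positive probabilities
$(p_j)_{j\ge1}$ summing to one, and numbers $\varepsilon_j\in(0,1]$. Put
\[
 \mu_j=p_j\varepsilon_j,\qquad \Delta_j=\mu_j^r,\qquad
 a^\star=\operatorname{arccosh}\frac{1+\sqrt5}2\in(1,1.1).
\]
The number $a^\star$ is the global maximizer of $s(2u)-s(u)$; see
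Lemma~\ref{lem:gradient}. Let $(A,B)$, $\zeta$ and $J$ be independent, with
$(A,B)$ uniform on $\{(1,1),(2,-1)\}$, $\zeta$ uniform on $\{-1,1\}$, and
$\PP(J=j)=p_j$. For orthonormal vectors $e_{-1},e_0,e_1,\ldots$, define
\begin{equation}\label{eq:example}
 X=\frac13\bigl(Ae_{-1}+\zeta Ae_0+\sqrt{\varepsilon_J}\,Be_J\bigr),\qquad
 f^\star(X)=a^\star A+\Delta_JB,
\end{equation}
and let $\PP(Y=1\mid X)=s(f^\star(X))$. Since $X$ determines $(A,B,J)$, the
function $f^\star$ is well defined. Moreover $\|X\|\le1$ and
$|f^\star|\le4$. We work in the closed span of the vectors appearing in
\eqref{eq:example}, with coordinates
\[
 a(\theta)=\tfrac13\ip\theta{e_{-1}},\qquad
 v(\theta)=\tfrac13\ip\theta{e_0},\qquad
 w_j(\theta)=\tfrac13\sqrt{\varepsilon_j}\,\ip\theta{e_j}.
\]
Thus $\ip\theta X=(a+\zeta v)A+w_JB$. The coordinates $a$ and $v$ move fast
under SGD, and $w_j$ moves slowly when $\mu_j$ is small.

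To check the source condition, note that
\[
 \ip\theta{\Sigma\theta}
 =\tfrac52v^2+\sum_jp_j\bigl(\tfrac52a^2-aw_j+w_j^2\bigr).
\]
Let $\Lambda=\operatorname{diag}(1,1,\mu_1,\mu_2,\ldots)$ in the basis
$(e_j)$. Then $\ip\theta{\Lambda\theta}=9(a^2+v^2+\sum_jp_jw_j^2)$, and
$2|aw_j|\le a^2+w_j^2$ gives
\begin{equation}\label{eq:sandwich}
 \Lambda/18\preceq\Sigma\preceq\Lambda/3.
\end{equation}
By the L\"owner--Heinz inequality, powers with exponent in $[0,1]$ preserve
the order of positive operators. Hence
$\Sigma^{1-2r}\preceq\Lambda^{1-2r}$ if $r\le1/2$, and
$\Lambda^{2r-1}\preceq18\,\Sigma^{2r-1}$ if $r>1/2$. In the second case the
factorization lemma of \citet{Douglas1966} gives
$\Lambda^{r-1/2}=\Sigma^{r-1/2}O$ for an operator $O$ with $\|O\|^2\le18$.
In both cases, every $\theta$ with finitely many nonzero coordinates
satisfies $S\theta=K^rg$ with $g=V\Sigma^{1/2-r}\theta$ and
\[
 \|g\|_2^2\le18\|\Lambda^{1/2-r}\theta\|^2
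 =162\Bigl(a^2+v^2+\sum_jp_j\mu_j^{-2r}w_j^2\Bigr).
\]
Take $a=a^\star$, $v=0$ and $w_j=\Delta_j\mathbf 1\{j\le k\}$. The right side
is less than $400$, and $S\theta\to f^\star$ in $L^2(P_X)$ as $k\to\infty$.
A weak limit point of the functions $g$ shows that \ref{ass:model} and
\ref{ass:source} hold with $R=20$.

Finally, on the event $\{J=j,\zeta=1\}$ the error $\ip\theta X-f^\star(X)$
takes two equally likely values, $u+(w_j-\Delta_j)$ and
$2u-(w_j-\Delta_j)$, where $u=a+v-a^\star$. Twice the first minus the second
is $3(w_j-\Delta_j)$, so one of them has modulus at least $|w_j-\Delta_j|$.
By \eqref{eq:excess} and Lemma~\ref{lem:scalar}(i), there is a numerical
constant $c>0$ such that
\begin{equation}\label{eq:halfspace}
 w_j(\theta)\le\Delta_j/2\quad\Longrightarrow\quad
 \cE(\theta)\ge c\,p_j\Delta_j^2.
\end{equation}

\subsection{Lower bounds for one-pass SGD}

The following theorem bounds the risk of every method in $\cA_n$ from
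below, first on a three-dimensional model chosen for the sample size and
then on a fixed model.

\begin{theorem}\label{thm:lower}
Let $0<r<1$. There are $c>0$ and $n_0$, depending only on $r$, $\Gamma$ and
$\bar\beta$, with the following properties.
\begin{enumerate}
\item[(i)] For every $n\ge n_0$ there is a well-specified distribution on
$\R^3\times\{0,1\}$, satisfying \ref{ass:model} and \ref{ass:source} with
$R=20$, under which every method in $\cA_n$ obeys
\[
 \PP\bigl(\cE(\widehat\theta)\ge c\,n^{-2r/(1+r)}\bigr)\ge1-n^{-2}.
\]
\item[(ii)] There is a well-specified distribution, depending only on $r$
and satisfying \ref{ass:model} and \ref{ass:source} with $R=20$ and
$\sigma_k\le2^{2-k}$, under which, for every $n\ge n_0$, every method in
$\cA_n$ obeys
\[
 \PP\bigl(\cE(\widehat\theta)\ge c\,n^{-2r/(1+r)}(\log n)^{-2}\bigr)
 \ge1-n^{-2}.
\]
\end{enumerate}
\end{theorem}

The distribution is chosen before the method, so the bounds also apply to
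schedules and averaging weights tuned with full knowledge of it.

Informally, the mechanism is as follows. A step of size $\gamma$ with batch
size $m$ moves $w_j$ towards its target $\Delta_j$ by order
$\gamma\mu_j\Delta_j$. It also sustains fluctuations of $v$ with variance of
order $\gamma/m$. Through the third derivative of the loss, these push $w_j$
back by order $\mu_j\gamma^2/m$. The net gain is at most of order
$m\mu_j\Delta_j^2$, whatever $\gamma$ is. Covering the distance $\Delta_j/2$
therefore takes order $1/(\mu_j\Delta_j)$ observations.
Appendix~\ref{app:drift} proves this without assuming that $v$ is in
equilibrium.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_\star$ be the constant in Lemma~\ref{lem:confinement}. That lemma
states that if $n\mu_j^{1+r}\le c_\star$ and
$\varepsilon_j\le c_\star\Delta_j$, then $w_j(\theta_t)\le\Delta_j/2$ for all
$t\le T$, except on an event of probability
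$4n\exp(-c_\star\Delta_j/\varepsilon_j)$ or less. Since $w_j$ is linear, the
same inequality holds on the convex hull of the iterates. By
\eqref{eq:halfspace},
\begin{equation}\label{eq:lower-general}
 \PP\bigl(\cE(\widehat\theta)\ge c\,p_j\mu_j^{2r}\bigr)
 \ge1-4n\exp(-c_\star\Delta_j/\varepsilon_j),
 \qquad \frac{\Delta_j}{\varepsilon_j}=p_j\mu_j^{r-1}.
\end{equation}

For (i), use one slow coordinate, with $p_1=1$ and
$\varepsilon_1=(c_\star/n)^{1/(1+r)}$. Then
$\Delta_1/\varepsilon_1=(n/c_\star)^{(1-r)/(1+r)}$ grows polynomially. For
large $n$ both conditions hold and the exceptional probability is at most
$n^{-2}$.

For (ii), take $p_j=1/\{j(j+1)\}$ and $\varepsilon_j=2^{-j}$. The eigenvalue
bound follows from \eqref{eq:sandwich}. Let $j$ be the smallest index with
$n\mu_j^{1+r}\le c_\star$. For large $n$ we have $j\ge2$. Minimality and
$\mu_j/\mu_{j-1}\ge1/6$ give
\[
 \tfrac16(c_\star/n)^{1/(1+r)}\le\mu_j\le(c_\star/n)^{1/(1+r)}.
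\]
Since $\mu_j\le2^{-j}$, we have $j\le C\log n$ and $p_j\ge c(\log n)^{-2}$.
Thus $\Delta_j/\varepsilon_j\ge c\,n^{(1-r)/(1+r)}(\log n)^{-2}$, and
\eqref{eq:lower-general} gives the claim.
\end{proof}

\section{Sharp rates}

We now show that the obstruction in Theorem~\ref{thm:lower} and the
statistical limit are the only two obstructions.

\subsection{An upper bound for the tail average}

Run \eqref{eq:sgd} with $\gamma_t=\gamma$, put $N=\lfloor n/2\rfloor$, and
define
\[
 \bar\theta=\frac1N\sum_{t=N}^{2N-1}\theta_t.
\]

\begin{theorem}\label{thm:upper}
Assume \ref{ass:model} and \ref{ass:source}, and let $\kappa=s'(2R+2)$.
There is a constant $C$, depending only on $r$ and $R$, such that for all
$n\ge2$ and $1/n\le\gamma\le\kappa^3/(12\log n)$,
\begin{equation}\label{eq:upper}
 \E\,\cE(\bar\theta)\le C\left\{(\gamma n)^{-2r}
 +\frac{\cN\bigl(1/(\gamma n)\bigr)}n+\gamma^2\right\}.
\end{equation}
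\end{theorem}

\begin{proof}
Appendix~\ref{app:expansion} writes $\theta_t=\phi_t+U_t$, where $U_t$ is a
linear process that carries all the gradient noise. Let $\bar\phi$ and
$\bar U$ be the corresponding tail averages. Lemma~\ref{lem:scalar}(ii) and
the convexity of $\cE$ give
\[
 \cE(\bar\theta)\le2\cE(\bar\phi)+\tfrac14\|S\bar U\|_2^2
 \le\frac2N\sum_{t=N}^{2N-1}\cE(\phi_t)+\tfrac14\|S\bar U\|_2^2.
\]
By Lemma~\ref{lem:remainder}, the first term has expectation at most
$C\{(\gamma n)^{-2r}+\gamma^2\}$. By Lemma~\ref{lem:linear}, the second has
expectation at most $C\cN(1/(\gamma n))/n$.
\end{proof}

On the distribution in Theorem~\ref{thm:lower}(ii),
$\cN(\lambda)\le C\log(e/\lambda)$ for $\lambda\le1$. The choice
$\gamma=n^{-r/(1+r)}$ then gives risk $O(n^{-2r/(1+r)})$. Thus $2r/(1+r)$ is
the exact exponent of optimally tuned SGD on that single problem.

\subsection{Source and capacity conditions}

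The statistical limit follows from Assouad's standard hypercube argument
\citep[Chapter~2]{Tsybakov2009}. We include the short proof for the logistic
model.

\begin{lemma}\label{lem:assouad}
Let $1\le k\le n$ be an integer and $0<\sigma\le1/k$. There is a finite
family of well-specified distributions on $\R^k\times\{0,1\}$ with
$\|X\|\le1$, $\Sigma=\sigma I$, $|f^\star|\le1$, and $f^\star=K^rg$ with
$\|g\|_2^2=k/(n\sigma^{2r})$, such that every estimator based on $n$
observations has $\E\,\cE(\widehat\theta)\ge ck/n$ on some member. The
constant $c>0$ is numerical.
\end{lemma}

\begin{proof}
Let $J$ be uniform on $\{1,\ldots,k\}$, $X=\sqrt{k\sigma}\,e_J$ and
$\Delta=\sqrt{k/n}$. For $\tau\in\{-1,1\}^k$ put $f^\star(X)=\tau_J\Delta$.
Here $K=\sigma I$, which gives the stated properties. Changing one sign
changes the law of the sample by Kullback--Leibler divergence
$(n/k)D(\Delta,-2\Delta)\le n\Delta^2/(2k)=1/2$, hence by at most $1/2$ in
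total variation. Under the uniform prior on $\tau$, each event
$\{\tau_j\ip{\widehat\theta}{e_j}\le0\}$ therefore has probability at least
$1/4$. By Lemma~\ref{lem:scalar}(i), each such event contributes at least
$c\Delta^2/k$ to the excess risk. Summing over $j$ proves the claim.
\end{proof}

Let $\cH$ be infinite-dimensional, and let $\mathcal P$ be the class of
distributions satisfying \ref{ass:model}--\ref{ass:capacity} with given
$r,\alpha,R,Q$. The best worst-case risk of one-pass SGD is
\[
 \mathfrak R_n(\mathcal P)
 =\inf_{\cA_n}\ \sup_{P\in\mathcal P}\E_P\,\cE(\widehat\theta).
\]

\begin{theorem}\label{thm:rate}
For every $r\in(0,1]$, $\alpha\ge1$, $R\ge20$ and $Q\ge3^\alpha$,
\[
 \mathfrak R_n(\mathcal P)\asymp
 \begin{cases}
 n^{-2r\alpha/(2r\alpha+1)},&r\ge1-1/\alpha,\\[2pt]
 n^{-2r/(1+r)},&r<1-1/\alpha.
 \end{cases}
\]
The rate is attained by the tail average of \eqref{eq:sgd} with a constant
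step size. It is unchanged if $\mathcal P$ is restricted to well-specified
distributions.
\end{theorem}

\begin{proof}
Set
\[
 \lambda=\max\bigl\{n^{-\alpha/(2r\alpha+1)},\,n^{-1/(1+r)}\bigr\},
 \qquad\gamma=\frac1{n\lambda}.
\]
The first entry is the maximum exactly when $r\ge1-1/\alpha$, so the claimed
rate is $\lambda^{2r}$. Since $1/n\le\gamma\le n^{-r/(1+r)}$,
Theorem~\ref{thm:upper} applies for large $n$. Comparison with an integral
gives $\cN(\lambda)\le2(Q/\lambda)^{1/\alpha}$. The definition of $\lambda$
ensures $\lambda^{-1/\alpha}/n\le\lambda^{2r}$ and
$\gamma^2\le\lambda^{2r}$. This proves the upper bound.

For the lower bound, apply Lemma~\ref{lem:assouad} with
$k=\lfloor n^{1/(2r\alpha+1)}\rfloor$ and $\sigma=k^{-\alpha}$. The resulting
family lies in $\mathcal P$ and gives
$\mathfrak R_n(\mathcal P)\ge cn^{-2r\alpha/(2r\alpha+1)}$. If
$r<1-1/\alpha$, use the distribution in Theorem~\ref{thm:lower}(i). It has
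three nonzero eigenvalues, each at most one, so it lies in $\mathcal P$
because $Q\ge3^\alpha$. It gives
$\mathfrak R_n(\mathcal P)\ge cn^{-2r/(1+r)}$.
\end{proof}

For $1/2<r<1-1/\alpha$, the rate in Theorem~\ref{thm:rate} is polynomially
slower than both the rate \eqref{eq:ls-rate} of SGD for least squares and
the high-probability rate of regularized logistic regression in
\citet{MarteauFerey2019}, whose source parameter is our $r-1/2$. The
slowdown is thus due to the combination of this algorithm with this loss.

\subsection{Finite dimension}

Let $\mathcal P_d$ be the class of distributions on $\R^d\times\{0,1\}$ with
$\|X\|\le1$ for which $\mathcal L$ has a minimizer of norm at most $R$.

\begin{theorem}\label{thm:finite}
For $R\ge20$, uniformly in $d\ge3$,
\[
 \mathfrak R_n(\mathcal P_d)\asymp n^{-2/3}+\min\{d/n,\,n^{-1/2}\}.
\]
\end{theorem}

\begin{proof}
The class is described by \ref{ass:model} and \ref{ass:source} with $r=1/2$.
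Since $\tr\Sigma\le1$, we have $\cN(\lambda)\le\min\{d,1/\lambda\}$.
Theorem~\ref{thm:upper} gives $C(n^{-2/3}+d/n)$ for $\gamma=n^{-1/3}$ and
$Cn^{-1/2}$ for $\gamma=n^{-1/2}$. For the lower bound,
Theorem~\ref{thm:lower}(i) gives the first term. Lemma~\ref{lem:assouad} with
$k=\min\{d,\lfloor\sqrt n\rfloor\}$ and $\sigma=1/k$ gives the second.
\end{proof}

In fixed dimension, excess risk $\epsilon$ therefore takes order
$\epsilon^{-3/2}$ observations with one-pass SGD in the worst case, against
order $\epsilon^{-1}$ for the square loss.

\appendix

\section{Drift of a slow coordinate}\label{app:drift}

Throughout this appendix the data follow \eqref{eq:example}, and we fix an
index $j$ and a method in $\cA_n$. Constants depend only on $\Gamma$ and
$\bar\beta$.

\subsection{Moments of the stochastic gradient}

For a parameter $\theta$ with coordinates $a,v,(w_i)$, let
$\rho=s(\ip\theta X)-Y$. The stochastic gradient $\rho X$ has coordinates
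\[
 v(\rho X)=\tfrac19\rho\zeta A,\qquad
 w_j(\rho X)=\tfrac19\varepsilon_j\rho B\,\mathbf 1\{J=j\}.
\]
Put $W(u)=s(2u)-s(u)$ and define
\begin{gather*}
 G(\theta)=\E[\rho\zeta A],\qquad F(\theta)=\E[\rho B\mid J=j],\\
 \Pi(\theta)=\tfrac14\bigl\{2W(a^\star)-W(a+v)-W(a-v)\bigr\}.
\end{gather*}
The next lemma shows that the fast coordinates act on $w_j$ with a fixed
sign. It holds for every $\theta$, not only near the optimum.

\begin{lemma}\label{lem:gradient}
There is a numerical constant $c_0>0$ such that
\begin{gather}
 \Pi(\theta)\ge c_0\min\{v^2,1\},\qquad
 |F(\theta)-\Pi(\theta)|\le\tfrac14(|w_j|+\Delta_j),\label{eq:force}\\
 |G(\theta)|\le|v|,\qquad c_0\le\var(\rho\zeta A)\le4.\label{eq:fast}
\end{gather}
\end{lemma}

\begin{proof}
From $s'(u)=1/(2+2\cosh u)$ we get
\[
 W'(u)=\frac{1+\cosh u-\cosh^2u}{2\cosh^2u\,(1+\cosh u)}.
\]
Thus $W$ increases strictly on $[0,a^\star]$ and decreases strictly on
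$[a^\star,\infty)$, and $a^\star$ is a simple zero of $W'$. Also
$W\le0<W(a^\star)$ on $(-\infty,0]$. Hence
$W(a^\star)-W(u)\ge c\min\{(u-a^\star)^2,1\}$ for all $u$. One of the points
$a\pm v$ is at distance at least $|v|$ from $a^\star$, which proves the first
inequality.

Averaging over $(A,B)$ gives
\[
 F(\theta)=\tfrac12\E\bigl[s(a+\zeta v+w_j)-s(2a+2\zeta v-w_j)\bigr]
 -\tfrac12\bigl\{s(a^\star+\Delta_j)-s(2a^\star-\Delta_j)\bigr\}.
\]
Replacing $w_j$ and $\Delta_j$ by zero turns this into $\Pi(\theta)$. Since
$s$ is $1/4$-Lipschitz, the second inequality follows.

The sign $\zeta$ is independent of $(A,B,J,Y)$, so
\[
 G(\theta)=\tfrac12\E\bigl[A\{s(aA+w_JB+vA)-s(aA+w_JB-vA)\}\bigr].
\]
Therefore $|G(\theta)|\le|v|\,\E A^2/4\le|v|$. Finally, $|\rho\zeta A|\le2$
and $\var(\rho\zeta A)\ge\E[A^2\var(Y\mid X)]\ge s'(4)$.
\end{proof}

\subsection{A corrector for the fast coordinate}

Statements about iteration $t$ are understood on the event
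$\{t\le T\}\in\cF_{t-1}$. Write $\E_t$ and $\var_t$ for the conditional mean
and variance given $\cF_{t-1}$. Let $\widehat G_t$ and $\widehat F_t$ be the
averages of $\rho\zeta A$ and $\rho B\,\mathbf 1\{J=j\}$ over batch $t$, with
$\rho$ evaluated at $q_t$. Then $|\widehat G_t|\le2$ and
$|\widehat F_t|\le1$. We use the standard auxiliary sequence for momentum
methods \citep{Ghadimi2015} and a rescaled step size,
\[
 z_t=\theta_t+\frac\beta{1-\beta}M_t,\qquad
 \eta_t=\frac{\gamma_t}{9(1-\beta)}.
\]
By \eqref{eq:method},
\begin{align}
 v(M_t)&=\beta v(M_{t-1})-(1-\beta)\eta_t\widehat G_t,\notag\\
 w_j(M_t)&=\beta w_j(M_{t-1})-(1-\beta)\varepsilon_j\eta_t\widehat F_t,\notag\\
 v(z_t)&=v(z_{t-1})-\eta_t\widehat G_t-\gamma_t\omega_tv(\theta_{t-1}),
 \label{eq:vz}\\
 w_j(z_t)&=w_j(z_{t-1})-\varepsilon_j\eta_t\widehat F_t
 -\gamma_t\omega_tw_j(\theta_{t-1}).\label{eq:wz}
\end{align}
Assumption~\ref{ass:method} and induction in the first two identities give
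\begin{equation}\label{eq:bounded}
 \eta_t\le C,\qquad\gamma_t\omega_t\le C\eta_t,\qquad
 |v(M_t)|\le C,\qquad|w_j(M_t)|\le C\varepsilon_j.
\end{equation}
Consequently there is a constant $L$ such that $|v(q_t)|\le1$ implies
$|v(z_{t-1})|\le L$ and $|v(z_t)|\le L$. Define
\[
 \psi_t=\min\{v(z_t)^2,L^2\}-\tfrac12v(M_t)^2.
\]
This process is bounded by a constant and starts at zero. By the next lemma,
gradient noise increases it on average unless the query points have a
correspondingly large fast coordinate.

\begin{lemma}\label{lem:corrector}
Put $\chi_t=\min\{v(q_t)^2,1\}$ and $u_t=v(M_{t-1})$. There are
$c_1,C_1>0$ such that
\begin{align*}
 \E_t[\psi_t-\psi_{t-1}]
 &\ge c_1\bigl(\eta_t^2/m_t+u_t^2\bigr)-C_1\eta_t\chi_t,\\
 \E_t[(\psi_t-\psi_{t-1})^2]
 &\le C_1\bigl(\eta_t^2/m_t+u_t^2+\eta_t\chi_t\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Drop the index $t$, and put $v=v(q_t)$ and $b=\beta/(1-\beta)-\nu\ge0$. Then
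$v(\theta_{t-1})=v-\nu u$ and $v(z_{t-1})=v+bu$. Let $I_1$ and $I_2$ be the
increments of the two terms of $\psi_t$. The second is
\[
 I_2=\frac{1-\beta^2}2u^2+\beta(1-\beta)\eta u\widehat G
 -\frac{(1-\beta)^2}2\eta^2\widehat G^2.
\]

Suppose first that $|v|\le1$. The truncation at $L^2$ is inactive, so
\[
 I_1=-2(v+bu)\delta+\delta^2,\qquad
 \delta=\eta\widehat G+\gamma\omega(v-\nu u).
\]
By \eqref{eq:fast}, $|\E_t\widehat G|\le|v|$ and
$c_0/m\le\var_t\widehat G\le4/m$. In the expansion of $-2(v+bu)\E_t\delta$,
the term $2b\nu\gamma\omega u^2$ is nonnegative, and every other term is at
most $C\eta(v^2+|uv|)$ in modulus. Also
$\E_t\delta^2\ge\eta^2\var_t\widehat G$. Adding $\E_tI_2$ gives
\[
 \E_t[I_1+I_2]\ge\frac{\eta^2}2\var_t\widehat G+\frac{1-\beta^2}2u^2
 -C\eta(v^2+|uv|).
\]
Since $\eta$ is bounded, $C\eta|uv|\le(1-\beta^2)u^2/4+C'\eta v^2$. This
proves the first inequality. The second follows from
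$|I_1|+|I_2|\le C(\eta|\widehat G|+\eta|v|+|u|)$ and
$\E_t\widehat G^2\le4/m+v^2$.

Suppose now that $|v|>1$, so that $\chi=1$. By \eqref{eq:vz} and
\eqref{eq:bounded},
\[
 |v(z_t)-(1-\gamma\omega)v(z_{t-1})|\le C\eta.
\]
The function $x\mapsto\min\{x^2,L^2\}$ is $2L$-Lipschitz, and multiplying its
argument by $1-\gamma\omega\in[0,1]$ changes its value by at most
$2\gamma\omega L^2$. Hence $|I_1|\le C\eta$. Moreover
$|I_2-(1-\beta^2)u^2/2|\le C\eta$. Both inequalities follow, because $\eta$
and $u$ are bounded.
\end{proof}

\subsection{Confinement to a half-space}

Subtracting a small multiple of $\psi_t$ from the slow coordinate gives a
process whose drift per observation is bounded uniformly in the step size.

\begin{lemma}\label{lem:confinement}
There is $c_\star\in(0,1)$ such that, if
$\varepsilon_j\le c_\star\Delta_j$ and $n\mu_j\Delta_j\le c_\star$, then
\[
 \PP\Bigl(\max_{t\le T}w_j(\theta_t)>\Delta_j/2\Bigr)
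 \le4n\exp(-c_\star\Delta_j/\varepsilon_j).
\]
\end{lemma}

\begin{proof}
Omit the index $j$, and recall that $\mu=p\varepsilon\le\varepsilon$. Put
$c_2=c_0/(2C_1)$ and
\[
 \Phi_t=w(z_t)-c_2\mu\psi_t,\qquad
 Z_t=-\varepsilon\eta_t\widehat F_t-c_2\mu(\psi_t-\psi_{t-1}).
\]
By \eqref{eq:wz},
\begin{equation}\label{eq:Phi}
 \Phi_t=\Phi_{t-1}+Z_t-\gamma_t\omega_tw(\theta_{t-1}),\qquad\Phi_0=0.
\end{equation}
By \eqref{eq:bounded}, there is $C_2$ such that each of $|Z_t|$, $|w(M_t)|$
and $|\Phi_t-w(\theta_t)|$ is at most $C_2\varepsilon$. We take
$c_\star\le1/(4C_2)$, so that $C_2\varepsilon\le\Delta/4$.

\emph{Step 1: the case $0<w(\theta_{t-1})\le\Delta/2$.}
Here $|w(q_t)|\le\Delta$, so \eqref{eq:force} gives
$|F(q_t)-\Pi(q_t)|\le\Delta/2$. Define
\[
 \Xi_t=\eta_t^2/m_t+u_t^2+\eta_t\Pi(q_t).
\]
We have $\E_t\widehat F_t=pF(q_t)$ and $c_2C_1\chi_t\le\Pi(q_t)/2$.
Lemma~\ref{lem:corrector} therefore yields, with $c_3=\min\{c_1c_2,1/2\}$,
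\[
 \E_tZ_t\le\mu\bigl(\eta_t\Delta/2-c_3\Xi_t\bigr).
\]
Since $|F|\le1$,
\[
 \E_t\widehat F_t^2\le p/m_t+p^2F(q_t)^2
 \le p\bigl\{1/m_t+\Pi(q_t)+\Delta\bigr\}.
\]
Together with Lemma~\ref{lem:corrector} and $c_0\chi_t\le\Pi(q_t)$, this
gives
\[
 \E_tZ_t^2\le C_3\varepsilon\mu(\Xi_t+\eta_t\Delta).
\]
Let $\varrho=c_4/\varepsilon$, where $c_4=\min\{1/(2C_2),c_3/(2C_3)\}$. Then
$|\varrho Z_t|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then maximizing
over $\eta_t$, we obtain
\begin{equation}\label{eq:speed}
 \E_te^{\varrho Z_t}
 \le1+\varrho\mu\Bigl(\eta_t\Delta-\frac{c_3\eta_t^2}{2m_t}\Bigr)
 \le\exp\Bigl(\frac{\varrho\mu\Delta^2m_t}{2c_3}\Bigr).
\end{equation}
Define
\[
 \Psi_t=\exp\Bigl\{\varrho\Bigl(\Phi_t-\frac{\mu\Delta^2}{2c_3}
 \sum_{i\le t}m_i\Bigr)\Bigr\}.
\]
In the present case \eqref{eq:Phi} gives $\Phi_t\le\Phi_{t-1}+Z_t$. Hence
\eqref{eq:speed} implies $\E_t\Psi_t\le\Psi_{t-1}$.

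\emph{Step 2: the case $w(\theta_{t-1})\le0$.}
Since $\gamma_t\omega_t\le1$, \eqref{eq:method} gives
$w(\theta_t)\le w(M_t)\le C_2\varepsilon$. Thus $\Phi_t\le2C_2\varepsilon$
and $\Psi_t\le e$.

\emph{Step 3: stopping.}
Let $\tau$ be the first time at which $w(\theta_t)>\Delta/2$. On
$\{t\le\tau\wedge T\}$, the two cases give $\E_t\Psi_t\le\Psi_{t-1}+e$. Since
$T\le n$, it follows that $\E\Psi_{\tau\wedge T}\le1+en\le4n$. On
$\{\tau\le T\}$ we have $\Phi_\tau\ge\Delta/4$. If $c_\star\le c_3/4$, then
$\mu\Delta^2n/(2c_3)\le\Delta/8$, and so
$\Psi_\tau\ge\exp(\varrho\Delta/8)$ on this event. Markov's inequality proves
the lemma once also $c_\star\le c_4/8$.
\end{proof}

\section{Expansion}\label{app:expansion}

This appendix works under the hypotheses of Theorem~\ref{thm:upper}, which
imply $\gamma\le1$. Constants depend only on $r$ and $R$. Put
$\lambda=1/(\gamma n)\in[1/n,1]$ and
\begin{equation}\label{eq:hessian}
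 H=\E[s'(f^\star(X))X\otimes X],\qquad\text{so that}\qquad
 \kappa\Sigma\preceq H\preceq\Sigma/4.
\end{equation}

\subsection{The linear noise process}

Let $\xi_t=\{s(\ip{\theta_{t-1}}{X_t})-Y_t\}X_t-\nabla\cE(\theta_{t-1})$.
These are martingale differences with $\|\xi_t\|\le2$. Their conditional
covariance is at most $\Sigma$, because the residual has modulus at most one.
Define
\[
 U_t=(I-\gamma H)U_{t-1}-\gamma\xi_t,\quad U_0=0,\qquad
 \phi_t=\theta_t-U_t.
\]
The process $U_t$ is driven by the noise at the actual iterates. The noise
therefore cancels from the recursion for $\phi_t$, and \eqref{eq:excess}
gives
\begin{equation}\label{eq:phi}
 \phi_{t+1}=\phi_t-\gamma S^*\bigl\{s(S\theta_t)-s(f^\star)
 -s'(f^\star)SU_t\bigr\},\qquad\phi_0=0.
\end{equation}
For $t\le n$ we have the crude bounds $\|\theta_t\|\le n$, $\|U_t\|\le2n$ and
$\|\phi_t\|\le3n$. Although $U_t$ may have a large norm, its value at each
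fixed point is small.

\begin{lemma}\label{lem:linear}
For $t\le n$ and every fixed $x$ with $\|x\|\le1$,
\[
 \E\ip{U_t}x^2\le C\gamma,\qquad\E\ip{U_t}x^4\le C\gamma^2,\qquad
 \PP(|\ip{U_t}x|>\kappa)\le2n^{-4}.
\]
Moreover, $\E\|S\bar U\|_2^2\le C\cN(\lambda)/n$.
\end{lemma}

\begin{proof}
We have $\ip{U_t}x=-\gamma\sum_{i\le t}\ip{\xi_i}{(I-\gamma H)^{t-i}x}$. The
summands are martingale differences bounded by $2\gamma$. By
\eqref{eq:hessian}, their conditional variances sum to at most
\[
 \frac\gamma\kappa\sum_{k\ge0}\ip x{\gamma H(I-\gamma H)^{2k}x}
 \le\frac\gamma\kappa.
\]
The inequality of \citet{Freedman1975} states that a sum of martingale
differences bounded by $b$, with total conditional variance at most $v$,
exceeds $y$ in modulus with probability at most
$2\exp\{-y^2/(2v+2by)\}$. Thus
\[
 \PP(|\ip{U_t}x|>y)\le2\exp\Bigl\{-\frac{y^2}{2\gamma/\kappa+4\gamma y}\Bigr\}.
\]
Integration gives the moment bounds. At $y=\kappa\le1/4$, the right side is
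at most $2\exp\{-\kappa^3/(3\gamma)\}\le2n^{-4}$.

For the average, write
\[
 \bar U=-\frac1N\sum_{i=1}^{2N-1}B_i\xi_i,\qquad
 B_i=\gamma\sum_{t=\max\{i,N\}}^{2N-1}(I-\gamma H)^{t-i}.
\]
On an eigenvector of $H$ with eigenvalue $y>0$, the operator $B_i$ acts by a
number in $[0,\min\{1/y,1/\lambda\}]$. The $k$-th eigenvalue of $H$ is at
most $\sigma_k$, so $\tr(H^2B_i^2)\le\cN(\lambda)$. Orthogonality of the
summands and two applications of $\Sigma\preceq H/\kappa$ give
\[
 \E\|S\bar U\|_2^2\le\frac1{\kappa^2N^2}\sum_{i=1}^{2N-1}\tr(H^2B_i^2)
 \le\frac{C\cN(\lambda)}n.\qedhere
\]
\end{proof}

\subsection{The remainder}

The next lemma is an energy inequality for \eqref{eq:phi}. When
$f=f^\star$, the linear part in $U_t$ cancels. This is why the error term is
$\gamma^2$, in place of the term $\gamma$ in the usual convex analysis.

\begin{lemma}\label{lem:energy}
Let $t\le n$. Let $f$ be a deterministic function with $|f|\le2R$, and let
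$\vartheta\in\cH$ be deterministic with $\|\vartheta\|\le2Rn$. Put
$\rho=s(S\theta_t)-s(f)-s'(f^\star)SU_t$. Then
\begin{align*}
 \E\|\phi_t-\vartheta-\gamma S^*\rho\|^2
 &\le\E\|\phi_t-\vartheta\|^2
 -\frac{\kappa\gamma}2\E\int h(S\phi_t-f)\,dP_X\\
 &\quad+C\gamma\bigl\{\|S\vartheta-f\|_2^2+\gamma\|f-f^\star\|_2^2
 +\gamma^2\bigr\}.
\end{align*}
\end{lemma}

\begin{proof}
Define the functions
\[
 u=SU_t,\quad e=S\phi_t-f,\quad\delta=S\vartheta-f,\quad
 q=s(f+u)-s(f)-s'(f^\star)u.
\]
With $y=f+u$ we have $\rho=s(y+e)-s(y)+q$. Since $\|S^*\|\le1$,
\begin{equation}\label{eq:expand-square}
 \|\phi_t-\vartheta-\gamma S^*\rho\|^2\le\|\phi_t-\vartheta\|^2
 -\gamma\int\{2\rho(e-\delta)-\gamma\rho^2\}\,dP_X.
\end{equation}
The mean value theorem gives $|q|\le|u|/4$ and
$|q|\le u^2+|u||f-f^\star|$. Where $|u|\le\kappa$,
Lemma~\ref{lem:scalar}(iii) applies. Elsewhere we use that $|\rho|$, $|e|$
and $|\delta|$ are at most $Cn$. Hence, pointwise,
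\[
 2\rho(e-\delta)-\gamma\rho^2\ge\frac\kappa2h(e)-\delta^2
 -C\bigl\{u^4+u^2(f-f^\star)^2\bigr\}-Cn^2\mathbf 1\{|u|>\kappa\}.
\]
Insert this in \eqref{eq:expand-square}, take expectations, and apply
Lemma~\ref{lem:linear} at each fixed $x$. The last term contributes at most
$Cn^{-2}\le C\gamma^2$ to the integral.
\end{proof}

Summing this inequality with suitable comparators bounds the risk of the
remainder.

\begin{lemma}\label{lem:remainder}
We have $N^{-1}\sum_{t=N}^{2N-1}\E\,\cE(\phi_t)\le C(\lambda^{2r}+\gamma^2)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:energy} with $f=f^\star$. By \eqref{eq:phi},
\eqref{eq:excess} and Lemma~\ref{lem:scalar}(i),
\begin{equation}\label{eq:telescope}
 \frac{\kappa\gamma}2\E\,\cE(\phi_t)
 \le\E\|\phi_t-\vartheta\|^2-\E\|\phi_{t+1}-\vartheta\|^2
 +C\gamma\bigl\{\|S\vartheta-f^\star\|_2^2+\gamma^2\bigr\}.
\end{equation}

If $r\le1/2$, take $\vartheta=S^*(K+\lambda)^{-1}f^\star$. Spectral calculus
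gives
\begin{align*}
 \|S\vartheta-f^\star\|_2&=\|\lambda(K+\lambda)^{-1}K^rg\|_2\le R\lambda^r,\\
 \|\vartheta\|&=\|(K+\lambda)^{-1}K^{r+1/2}g\|_2\le R\lambda^{r-1/2}\le Rn.
\end{align*}
Sum \eqref{eq:telescope} over $0\le t<2N$ and divide by $\gamma N$. Since
$1/(\gamma N)\le3\lambda$, the claim follows.

If $r>1/2$, write $f^\star=S\theta^\star$ and let $\theta_t^\circ$ be the
gradient descent sequence of Lemma~\ref{lem:gd}. It satisfies
$\|\theta_t^\circ\|\le2R$, and \eqref{eq:phi} gives
\[
 \phi_{t+1}-\theta_{t+1}^\circ=\phi_t-\theta_t^\circ
 -\gamma S^*\bigl\{s(S\theta_t)-s(S\theta_t^\circ)-s'(f^\star)SU_t\bigr\}.
\]
Apply Lemma~\ref{lem:energy} with $\vartheta=\theta_t^\circ$ and
$f=S\theta_t^\circ$, and sum over $t<N$. With Lemma~\ref{lem:gd} this yields
\[
 \E\|\phi_N-\theta_N^\circ\|^2
 \le C\gamma^2\sum_{t<N}\|S\theta_t^\circ-f^\star\|_2^2+C\gamma^3n
 \le C(\gamma+\gamma^3n).
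\]
The same lemma gives
$\|\theta_N^\circ-\theta^\star\|^2\le C\lambda^{2r-1}$. Now sum
\eqref{eq:telescope} with $\vartheta=\theta^\star$ over $N\le t<2N$:
\[
 \frac1N\sum_{t=N}^{2N-1}\E\,\cE(\phi_t)
 \le C\lambda\,\E\|\phi_N-\theta^\star\|^2+C\gamma^2
 \le C(\lambda^{2r}+\lambda\gamma+\gamma^2).
\]
Finally, $2\lambda\gamma\le\lambda^2+\gamma^2\le\lambda^{2r}+\gamma^2$.
\end{proof}

\section{Technical bounds}

\subsection{Scalar inequalities}

The logistic loss is quadratic near a bounded point and grows linearly far
from it. The following bounds express this in terms of $h$.

\begin{lemma}\label{lem:scalar}
Let $R>0$, $\kappa=s'(2R+2)$, $|y|\le2R+1$, and $e,\delta\in\R$.
\begin{enumerate}
\item[(i)] $\frac\kappa2h(e)\le D(y,e)\le h(e)$.
\item[(ii)] $D(y,e+\delta)\le2D(y,e)+\delta^2/4$.
\item[(iii)] If $|q|\le\kappa/4$, $0\le\gamma\le1$ and
$\rho=s(y+e)-s(y)+q$, then
\[
 2\rho(e-\delta)-\gamma\rho^2\ge\frac\kappa2h(e)-\delta^2
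 -\Bigl(4+\frac2\kappa\Bigr)q^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $[y-1,y+1]$ we have $s'\ge\kappa$. This proves the lower bound in (i) for
$|e|\le1$, and convexity extends it to $|e|>1$. The upper bound follows from
$D(y,e)\le\min\{e^2/8,|e|\}$.

Put $p=s(y+e)-s(y)=\partial_eD(y,e)$. Since $\partial_e^2D\le1/4$,
\[
 0\le D(y,e+\delta)\le D(y,e)+p\delta+\delta^2/8\qquad\text{for all }\delta.
\]
The choice $\delta=-4p$ gives $2p^2\le D(y,e)$. Then
$p\delta\le2p^2+\delta^2/8$ proves (ii).

For (iii), monotonicity of $s$ and the bounds on $s'$ give
$pe\ge\kappa h(e)$ and $pe\ge4p^2$. Treating $|e|\le1$ and $|e|>1$
separately, we also have $2|qe|\le\kappa h(e)/2+2q^2/\kappa$. Hence
\[
 2\rho e\ge\frac\kappa2h(e)+4p^2-\frac{2q^2}\kappa.
\]
It remains to subtract
$2|\rho\delta|+\gamma\rho^2\le2\rho^2+\delta^2\le4p^2+4q^2+\delta^2$.
\end{proof}

\subsection{Gradient descent under a source condition}

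The last lemma shows that noiseless gradient descent converges in norm at
the same rate as for a quadratic objective. Rates of this kind are classical
for the nonlinear Landweber iteration when the source element is small
\citep{Hanke1995}. The dyadic argument below does not need smallness.

\begin{lemma}\label{lem:gd}
Assume \ref{ass:model} and \ref{ass:source} with $1/2<r\le1$, and write
$f^\star=S\theta^\star$ with $\theta^\star=\Sigma^{r-1/2}g'$, $\|g'\|\le R$.
For $0<\gamma\le1$, let $\theta_0^\circ=0$ and
$\theta_{t+1}^\circ=\theta_t^\circ-\gamma\nabla\cE(\theta_t^\circ)$. Then
$d_t=\theta_t^\circ-\theta^\star$ satisfies
\[
 \|d_t\|\le R,\qquad
 \gamma\sum_{t\ge0}\|Sd_t\|_2^2\le\frac{R^2}\kappa,\qquad
 \|d_t\|\le C(1+\gamma t)^{1/2-r},
\]
where $\kappa=s'(2R+2)$ and $C$ depends only on $r$ and $R$.
\end{lemma}

\begin{proof}
We have $\|d_0\|\le R$. If $\|d_t\|\le R$, then $|S\theta_t^\circ|\le2R$. The
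functions $e=Sd_t$ and $p=s(S\theta_t^\circ)-s(f^\star)$ then satisfy
$2pe-\gamma p^2\ge pe\ge\kappa e^2$, so
\begin{equation}\label{eq:gd-energy}
 \|d_{t+1}\|^2\le\|d_t\|^2-\kappa\gamma\|Sd_t\|_2^2.
\end{equation}
Induction proves the first two claims and shows that $\|d_t\|$ is
nonincreasing.

Let $H$ be as in \eqref{eq:hessian} and put
$q_i=s(S\theta_i^\circ)-s(f^\star)-s'(f^\star)Sd_i$. Then
$|q_i|\le(Sd_i)^2$, so $\|q_i\|_2\le\|d_i\|\,\|Sd_i\|_2$, and
\begin{equation}\label{eq:duhamel}
 d_t=-(I-\gamma H)^t\theta^\star
 -\gamma\sum_{i<t}(I-\gamma H)^{t-1-i}S^*q_i.
\end{equation}
Write $\varsigma=r-1/2\in(0,1/2]$. The L\"owner--Heinz inequality gives
$\Sigma^{2\varsigma}\preceq(H/\kappa)^{2\varsigma}$. For $t\ge1$, the first
term in \eqref{eq:duhamel} therefore has norm at most
$R(\kappa\gamma t)^{-\varsigma}$.

To bound the sum, let $k=\lceil1/\gamma\rceil$ and define
\[
 t_j=k(2^j-1),\quad I_j=\{t_j,\ldots,t_{j+1}-1\},\quad
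 a_j=\|d_{t_j}\|,\quad\delta_j=(a_j^2-a_{j+1}^2)^{1/2}.
\]
By \eqref{eq:gd-energy},
$\gamma\sum_{i\in I_j}\|q_i\|_2^2\le a_j^2\delta_j^2/\kappa$. For $j<l$ and
$x\in[0,1]$,
\[
 \sum_{i\in I_j}x(1-x)^{2(t_l-1-i)}\le2^{j+1-l}.
\]
For $j=l-1$ this follows from the geometric series. For $j\le l-2$ there are
$k2^j$ terms, each with $t_l-1-i\ge k2^{l-1}$, and we use
$x(1-x)^m\le1/m$. With $\Sigma\preceq H/\kappa$, it follows that every unit
vector $\vartheta$ satisfies
\[
 \gamma\sum_{i\in I_j}\|S(I-\gamma H)^{t_l-1-i}\vartheta\|_2^2
 \le\frac{2^{j+1-l}}\kappa.
\]
Test \eqref{eq:duhamel} at $t=t_l$ against $\vartheta$ and apply the
Cauchy--Schwarz inequality on each block. This gives
\[
 a_l\le C2^{-\varsigma l}+C\sum_{j<l}2^{(j-l)/2}\delta_ja_j
 \qquad(l\ge0).
\]
Since $\varsigma\le1/2$, the numbers $b_l=2^{\varsigma l}a_l$ satisfy
$b_l\le C+C\sum_{j<l}\delta_jb_j$. By the discrete Gronwall inequality,
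\begin{equation}\label{eq:gronwall}
 a_l\le C2^{-\varsigma l}\exp\Bigl(C\sum_{j<l}\delta_j\Bigr).
\end{equation}
We use \eqref{eq:gronwall} twice. First, $\sum_j\delta_j^2\le R^2$ implies
$\sum_{j<l}\delta_j\le R\sqrt l$. Hence
$a_l\le C2^{-\varsigma l}e^{C\sqrt l}$ and $\sum_la_l\le C$. Second,
$\delta_j\le a_j$, so the exponential in \eqref{eq:gronwall} is bounded and
$a_l\le C2^{-\varsigma l}$. For $t\in I_l$ we have $\|d_t\|\le a_l$ and
$1+\gamma t\le2^{l+2}$, which proves the last claim.
\end{proof}

\end{document}
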